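# On the Overcompleteness That Forces Universal Sparse Representation in Incoherent Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dictionary with too many atoms sparsely approximates everything, and thus ceases to be a useful model. Mulayoff and Michaeli showed that approximating all or most vectors in $\mathbb R^d$ by $sd$ atoms, with relative error $\varepsilon$, requires overcompleteness of order at least $(1/\varepsilon)^{1/s-1}$. They matched this exponent by special constructions when $1/s$ is an integer. In this paper, we show that the same law governs *every* incoherent dictionary with bounded condition number, for every fixed $s\in(0,1)$. As the overcompleteness $\Omega$ grows, each such dictionary approximates all but an exponentially small fraction of signals with error $\Omega^{-s/(1-s)+o(1)}$. No dictionary has a better exponent. After a bounded number of random atoms is appended, the same error is achieved for all signals. Without added atoms, all signals are approximated with error at most $\Omega^{-\log(1/(1-s))+o(1)}$. Incoherence enters only through the sum of the fourth powers of the Gram matrix entries, so we obtain a sufficient condition for universality that is checkable in polynomial time. The main tool is an entropy bound for arbitrarily translated subspaces spanned by atoms.

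## I. Introduction

Sparse representation is useful as a prior because a small class of signals is sparse over the dictionary, while most other signals are not. Adding atoms improves the fit to the designated class, but it also improves the fit to noise. It is therefore important to know at what point a dictionary starts to represent everything.

Mulayoff and Michaeli [1] formulated this as the universal sparse representation problem. They asked how many atoms are needed in order to approximate all, or most, signals in $\mathbb R^d$ by $sd$ atoms with relative error $\varepsilon$. A volume argument shows that the overcompleteness must be of order at least $(1/\varepsilon)^{1/s-1}$. Their block-diagonal constructions attain this exponent when $1/s$ is an integer.

In this paper, we ask when a *given* dictionary is universal. There are two reasons for doing so, both raised in [1]. First, one would like to recognize that a dictionary is too redundant to serve as a prior, and the existence of some other universal dictionary of the same size does not settle this. Second, the authors of [1] knew of no practical way to verify universality, and consequently restricted their experiments to random signals.

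Our setting differs from that of compressed sensing. There, the usual coherence arguments stop at sparsity of order $\sqrt d$, and the restricted isometry property, which goes further, is hard to certify [2]. We shall see that coherence does certify universality, at sparsity proportional to $d$.

Earlier lower bounds on the error, valid for all dictionaries, appear in [3], [4]. Achievability has been studied for designed or random dictionaries. Jeong and Kim [5] treated dictionaries of exponential size. Sparse regression codes with Gaussian atoms attain the rate-distortion function [6], and Gaussian dictionaries of proportional size were analyzed by the replica method in [7]. Structured matrices are known to behave like random ones in several convex recovery problems [8], [9]. To the best of our knowledge, no published result determines the error exponent of best $sd$-term approximation over an arbitrary incoherent dictionary.

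We prove that, for fixed $s$ and large overcompleteness, every well-conditioned incoherent dictionary attains the exponent of the volume bound on typical signals. It attains this exponent on all signals once a bounded number of atoms is appended. The unmodified dictionary is also universal, with a smaller exponent. Thus, at the level of exponents and for typical signals, the overcompleteness that allows sparse representation also forces it.

Section II states the results and Section III derives them. Section IV discusses what remains open. Four auxiliary lemmas are proved in the appendices.

## II. Main Results

Let $\Phi\in\mathbb R^{d\times n}$ have rank $d$ and unit-norm columns $\varphi_1,\dots,\varphi_n$. Its overcompleteness, denoted by $o$ in [1], is $\Omega=n/d$. Its condition number is the ratio between the largest and smallest of its $d$ singular values. Logarithms are natural.

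**Definition 1 (Representation error [1]).** For a sparsity factor $s\in(0,1)$ and $x\ne0$,
$$\epsilon(x,\Phi)=\min_{\|\alpha\|_0\le sd}\frac{\|x-\Phi\alpha\|}{\|x\|}.$$

Our benchmark is the union bound of [1, Sec. III-C]. It implies that for every dictionary, every $\varepsilon\in(0,1)$ and an isotropically distributed signal $x$,
$$\mathbb P\big(\epsilon(x,\Phi)\le\varepsilon\big)\le\big(4\,\Omega^s\varepsilon^{1-s}\big)^d.\tag{1}$$
Hence, neither the typical error nor the worst-case error can be of smaller order than $\Omega^{-s/(1-s)}$.

An upper bound cannot depend on $\Omega$ alone, since repeating atoms increases $\Omega$ and does not change the error. The next quantity discounts such repetitions.

**Definition 2 (Effective overcompleteness).**
$$\omega(\Phi)=\frac{n^2}{d\sum_{i,j}\langle\varphi_i,\varphi_j\rangle^4}.$$

Let $\mu=\max_{i\ne j}|\langle\varphi_i,\varphi_j\rangle|$, and suppose the condition number is at most $\kappa$. Since $n^2/d\le\sum_{i,j}\langle\varphi_i,\varphi_j\rangle^2\le\kappa^2n^2/d$, we have $\omega\le d$ and
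$$\frac1\Omega\le\frac1\omega\le\frac1\Omega+\kappa^2\mu^2.\tag{2}$$

We call $\Phi$ *incoherent* if $\mu\le\Omega^{-1/2}$. In this case, $\omega$ and $\Omega$ agree up to a factor of $1+\kappa^2$. In the regime of [1], where $\Omega$ is fixed and $d\to\infty$, this holds whenever $\mu\to0$, however slowly. Examples include normalized Gaussian dictionaries with fixed $\Omega\ge2$ (with high probability), equiangular tight frames, and unions of mutually unbiased bases.

In the three theorems below, $s\in(0,1)$, $\kappa\ge1$ and $\eta>0$ are fixed. The constants $\omega_0$, $c>0$ and $n_0$ depend only on these three numbers. The dictionary $\Phi$ is *any* dictionary with unit-norm atoms, condition number at most $\kappa$, and $\omega=\omega(\Phi)\ge\omega_0$.

### A. Worst-case analysis

**Theorem 1 (Worst-case upper bound).** Every nonzero $x\in\mathbb R^d$ satisfies
$$\epsilon(x,\Phi)\le\omega^{-\log\frac1{1-s}+\eta}.$$

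Note that $\log\frac1{1-s}>\frac{2s}{2-s}$. Therefore, when $\varepsilon$ is small enough in terms of $s$ and $\kappa$, the inequality
$$\omega(\Phi)\ge(1/\varepsilon)^{1/s-1/2}$$
certifies that $\Phi$ is universal with precision $\varepsilon$. It can be checked from the Gram matrix, and its exponent exceeds the necessary one by only $1/2$.

### B. Average-case analysis

The exponent of Theorem 1 is smaller than the exponent $s/(1-s)$ allowed by (1), and their ratio tends to zero as $s\to1$. Our central result shows that for typical signals there is no loss.

**Theorem 2 (Average-case upper bound).** If $x$ is isotropically distributed, then
$$\mathbb P\Big(\epsilon(x,\Phi)>\omega^{-\frac s{1-s}+\eta}\Big)\le\omega^{-cd}.$$

Combining this with (1) and (2) gives the following law.

**Corollary 1 (Exact exponent).** Fix $s\in(0,1)$. Along any sequence of incoherent dictionaries with bounded condition numbers and $\Omega\to\infty$, an isotropic signal satisfies
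$$\frac{\log(1/\epsilon(x,\Phi))}{\log\Omega}\longrightarrow\frac s{1-s}\qquad\text{in probability}.$$

### C. From the average case to the worst case

The exceptional signals in Theorem 2 are so rare that a bounded number of atoms takes care of all of them.

**Theorem 3 (Optimal exponent for all signals).** Let $\Phi^+$ be obtained by appending $n_0$ independent, uniformly distributed unit vectors to $\Phi$. With probability at least $1-e^{-d/4}$, every nonzero $x\in\mathbb R^d$ satisfies
$$\epsilon(x,\Phi^+)\le\omega^{-\frac s{1-s}+\eta}.$$

The number $n_0$ does not depend on $d$, $n$ or $\omega$, and each representation uses at most one new atom. Thus, every sufficiently redundant, well-conditioned incoherent dictionary is a bounded number of atoms away from a universal dictionary whose exponent is as close to optimal as desired.

## III. Derivations

We will need to whiten and project dictionaries. It is therefore convenient to describe them by a random atom.

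**Definition 3 (Sampler).** Let $d\le D\le2d$. A *$(D,\omega)$-sampler* is a finitely supported random vector $\psi\in\mathbb R^d$ such that
$$\|\psi\|\le1,\qquad \mathbb E[\psi\psi^T]=\frac{I_d}D,\qquad \mathbb E\langle\psi,\psi'\rangle^4\le\frac1{\omega D},$$
where $\psi'$ is an independent copy. Its values are called atoms, and $\Sigma_k$ denotes the set of linear combinations of at most $k$ atoms.

We write $L=\log\omega$. Asymptotic notation refers to $\omega\to\infty$, and is uniform in everything except parameters declared to be fixed. The Cauchy–Schwarz inequality gives $\omega\le4D$, so $d\to\infty$ as well.

Tensors carry the Euclidean norm. For a tensor $T$ of order $r\ge4$ and a matrix $A$,
$$\mathbb E|\langle T,\psi^{\otimes r}\rangle|\le\frac{\|T\|}{\sqrt{\omega D}},\qquad
\mathbb E\langle\psi,A\psi'\rangle^4\le\|A\|_{\rm op}^4\,\mathbb E\langle\psi,\psi'\rangle^4.\tag{3}$$
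The first bound holds because $\|\mathbb E[w(\psi)\psi^{\otimes r}]\|^2\le\mathbb E|\langle\psi,\psi'\rangle|^r$ whenever $|w|\le1$. The second holds for any random vector, because its left side equals $\langle\mathbb E\psi^{\otimes4},A^{\otimes4}\mathbb E\psi^{\otimes4}\rangle$.

Given a dictionary as in Section II, let $G=\frac dn\Phi\Phi^T$. Its eigenvalues lie in $[\kappa^{-2},\kappa^2]$. Set
$$\psi=\frac{G^{-1/2}\varphi_j}{\|G^{-1/2}\varphi_j\|}\quad\text{with probability}\quad\frac{\|G^{-1/2}\varphi_j\|^2}n.\tag{4}$$
By (3), this is a $(d,\omega(\Phi)/\kappa^{12})$-sampler with unit-norm atoms. Whitening changes relative errors by a factor of at most $\kappa$. These constant factors will be absorbed into $\omega^\eta$.

The number of atoms needed to approximate $y$ within a given distance changes by at most one when $y$ moves along an atom. This motivates the next definition.

**Definition 4 (Admissible function).** A Borel function $K:\mathbb R^d\to\mathbb R$ is *admissible* if $|K(y+t\psi)-K(y)|\le1$ for all $y$, all real $t$ and all atoms $\psi$.

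Since the atoms span $\mathbb R^d$, an admissible function has oscillation at most $d$.

Let $Z$ be a standard Gaussian vector, independent of everything else, and let $\gamma$ denote its law and its density. Put $P_\sigma f(y)=\mathbb Ef(y+\sigma Z)$. This operation preserves admissibility. For a scalar or vector function $f$ of polynomial growth, the tensors $T_r=\sigma^r\nabla^rP_\sigma f(y)$ are the Hermite coefficients of $f(y+\sigma\,\cdot)$, so
$$\sum_{r\ge0}\frac{\|T_r\|^2}{r!}=\mathbb E\|f(y+\sigma Z)\|^2,\qquad
P_\sigma f(y+\sigma u)=\sum_{r\ge0}\frac{T_r(u,\dots,u)}{r!}.\tag{5}$$
For scalar $f$, the heat equation reads
$$\sigma\partial_\sigma P_\sigma f(y)=\operatorname{tr}T_2=D\,\mathbb E\langle T_2,\psi^{\otimes2}\rangle.\tag{6}$$

**Lemma 1 (Smoothing).** If $f=K$ is admissible, then for all $y$ and $\sigma>0$,
$$\sum_{r\ge1}\frac{\|T_r\|^2}{r!}\le\frac D4,\qquad|\sigma\partial_\sigma P_\sigma K(y)|\le\frac{3D}L.$$

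Let $\mathcal H(Y)$ denote the Kullback–Leibler divergence of the law of $Y$ from $\gamma$. The next lemma converts divergence into a number of atoms.

**Lemma 2 (Cost of an entropy deficit).** Fix $A>0$, and let $\omega^{-A}\le\rho\le L^{-3}$. For every admissible $K$ and every random vector $Y$,
$$|\mathbb EP_\rho K(Y)-\mathbb EK(Z)|\le\frac{4\mathcal H(Y)}L+o(D).$$

These lemmas are proved in Appendices A and B. In view of Lemma 2, our goal is to show that a random sparse combination, plus very weak noise, has divergence $o(DL)$.

### A. Entropy of translated subspaces

Fix $s\in(0,1)$ and put $m=\lceil sD\rceil$. Let $S=(\psi_1,\dots,\psi_m)$ consist of independent copies of $\psi$, and let $c_1,\dots,c_m$ be independent standard normal variables, independent of $S$. For an arbitrary vector-valued function $a(S)$, define
$$X=a(S)+\sum_{t=1}^mc_t\psi_t,\qquad Y_\tau=X+\tau Z,\qquad
R_\tau=\Big(I_d+\tau^{-2}\sum_{t=1}^m\psi_t\psi_t^T\Big)^{-1}.$$
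From now on, $\psi$ without a subscript is independent of all these variables. We fix $\lambda\in(0,1]$ such that
$$\mathbb E\big(\psi^TR_{1/L}\psi-\lambda\big)_+=o(1).\tag{7}$$
The choice $\lambda=1$ is always valid. For unit-norm atoms we can do better (see Appendix C).

**Lemma 3 (Distance from a random span).** If $\|\psi\|=1$, so that $D=d$, then (7) holds with $\lambda=1-s$.

All three theorems rest on the following statement.

**Proposition 1 (Translated subspaces).** Assume (7) and $\mathbb E\|a(S)\|^2\le16D$, and let $\rho=\omega^{-s/\lambda}$. Then $\mathcal H(Y_\rho)=o(DL)$, and every admissible $K$ satisfies
$$\mathbb EK(Y_\rho)=\mathbb EK(Z)+o(D).$$

This is an estimate of Kakeya type: no choice of translations can make the subspaces overlap significantly at resolution $\rho$. We prove it by following the entropy across noise levels, in the spirit of [10], [11], [12].

The idea is that the law of $Y_\tau$ is locally flat along the atoms in $S$. If it is not flat along typical atoms, then the atoms in $S$ stand out, and $Y_\tau$ must carry much information about them. The next lemma, proved in Appendix D, quantifies this.

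**Lemma 4 (Atoms that stand out).** Fix $C,\delta>0$. Let $\chi$ map the atoms into a Hilbert space, with $|\langle\chi(u),\chi(u')\rangle|\le C\langle u,u'\rangle^2$ for all atoms $u,u'$. Let $S'=(\psi_1,\dots,\psi_{m'})$ be independent copies of $\psi$, with $m'\ge D/C$. Let $W$ be any random variable, and let $\theta=\theta(W)$ be a vector in the Hilbert space with $\mathbb E\|\theta\|^2\le D$. Put $\Gamma(u)=\langle\theta,\chi(u)\rangle$. Then, for $\psi$ independent of $(S',W)$,
$$\frac{I(S';W)}{m'L}\ge\mathbb P\big(\Gamma(\psi)>6\delta\big)-\frac1{m'}\sum_{t=1}^{m'}\mathbb P\big(\Gamma(\psi_t)>\delta\big)-o(1).$$

We also use symmetrization and contraction [13, Chs. 4 and 6]. For a bounded class $\mathcal F$ of functions on the atoms, a 1-Lipschitz function $\zeta$, and independent uniform signs $\xi_t$,
$$\mathbb E\sup_{f\in\mathcal F}\Big[\frac1{m'}\sum_t\zeta(f(\psi_t))-\mathbb E\zeta(f(\psi))\Big]\le2\,\mathbb E\sup_{f\in\mathcal F}\frac1{m'}\sum_t\xi_tf(\psi_t).\tag{8}$$

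Fix an integer $B$, and split $S$ into batches $S_1,\dots,S_B$ of sizes $m_b=(1+o(1))sD/B$. For $0\le b\le B$, set
$$U_b=(S_{b+1},\dots,S_B),\qquad h_b(\tau)=h(Y_\tau\mid U_b),$$
where $h$ is differential entropy. By de Bruijn's identity (see [10]),
$$\tau h_b'(\tau)=\mathbb E\big\|\mathbb E[Z\mid Y_\tau,U_b]\big\|^2\in[0,d].\tag{9}$$

**Lemma 5 (Entropy increments).** Assume (7). Uniformly over $0<\tau\le1/L$ and $1\le b\le B$,
$$\tau h_b'(\tau)\le\frac{\lambda B}{sL}\big(h_b(\tau)-h_{b-1}(\tau)\big)+o(D).$$

*Proof.* Let $v_0(y)=\mathbb E[Z\mid Y_\tau=y,U_b]$. Given $U_b$, the law of $Y_\tau$ is a finite Gaussian mixture, so $v_0$ and its derivatives have polynomial growth. Differentiating the posterior gives
$$\tau\nabla v_0(Y_\tau)=I_d-\operatorname{Cov}(Z\mid Y_\tau,U_b)\preceq\mathbb E[R_\tau\mid Y_\tau,U_b].\tag{10}$$
The inequality follows from the law of total covariance, since $\operatorname{Cov}(Z\mid Y_\tau,S)=I_d-R_\tau$.

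Put $\sigma=\tau/\sqrt2$ and split the noise into independent halves, so that $Y'=X+\sigma Z'$ and $Y_\tau=Y'+\sigma Z''$. Define
$$W=(Y',U_b),\qquad v=P_\sigma v_0,\qquad H=\tau\nabla v(Y')=\mathbb E[\tau\nabla v_0(Y_\tau)\mid W].$$
By (9) and (10), we have $\mathbb E\,\psi^TH\psi=\tau h_b'(\tau)/D$. Since $R_\tau\preceq R_{1/L}$, Jensen's inequality, (10) and (7) give $\mathbb E(\psi^TH\psi-\lambda)_+=o(1)$. Hence, for any fixed $\delta>0$,
$$\frac{\tau h_b'(\tau)}D\le\lambda\,\mathbb P\big(\psi^TH\psi>7\delta\big)+7\delta+o(1).\tag{11}$$

We now build a test that distinguishes the atoms of $S_b$ from a fresh atom. For a fixed $M\ge1$, to be chosen below, let
$$\Gamma(u)=\frac1{2M}\big\langle v(Y'+M\tau u)-v(Y'-M\tau u),\,u\big\rangle.$$
Write $T_r=\sigma^r\nabla^rv(Y')$, which is a tensor of order $r+1$. By (5),
$$\Gamma(u)=\frac1M\sum_{r\ \rm odd}\frac{(\sqrt2M)^r}{r!}\langle T_r,u^{\otimes(r+1)}\rangle=\langle\theta,\chi(u)\rangle,$$
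where
$$\theta=\Big(\frac{T_r}{\sqrt{r!}}\Big)_{r\ \rm odd},\qquad
\chi(u)=\Big(\frac{(\sqrt2M)^r\,u^{\otimes(r+1)}}{M\sqrt{r!}}\Big)_{r\ \rm odd}.$$
The vector $\theta$ is a function of $W$, and $\mathbb E\|\theta\|^2\le\mathbb E\|v_0(Y_\tau)\|^2\le D$. Moreover, with $z=\langle u,u'\rangle\in[-1,1]$,
$$0\le\langle\chi(u),\chi(u')\rangle=M^{-2}z\sinh(2M^2z)\le e^{2M^2}z^2.$$
Thus Lemma 4 applies.

For a fresh atom, the term $r=1$ of $\Gamma(\psi)$ equals $\psi^TH\psi$. The other terms have order at least four, so (3) and Cauchy–Schwarz give
$$\mathbb E|\Gamma(\psi)-\psi^TH\psi|\le e^{M^2}\omega^{-1/2}=o(1).\tag{12}$$

For an atom $\psi_t$ of $S_b$, adding $\pm M\tau\psi_t$ to $Y'$ amounts to shifting $c_t$ by $\pm M\tau$. This changes the law of $(S,Y')$ by at most $M\tau$ in total variation. Therefore,
$$\mathbb P\big(\Gamma(\psi_t)>\delta\big)\le2\,\mathbb P\big(|\langle v(Y'),\psi_t\rangle|>M\delta\big)+2M\tau.$$
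We have $\|v(Y')\|^2\le MD$ except with probability at most $1/M$. With sums taken over the batch, (8) yields
$$\mathbb E\sup_{\|u\|\le1}\frac1{m_b}\sum_t|\langle u,\psi_t\rangle|\le\frac1{\sqrt D}+\frac2{\sqrt{m_b}}.$$
Markov's inequality now gives
$$\frac1{m_b}\sum_t\mathbb P\big(\Gamma(\psi_t)>\delta\big)\le\frac2M+\frac{2+4\sqrt{D/m_b}}{\delta\sqrt M}+\frac{2M}L.$$
Choose $M=M(\delta,s,B)$ so that the right side is at most $\delta+o(1)$. Lemma 4 and (12) then show that
$$\mathbb P\big(\psi^TH\psi>7\delta\big)\le\frac{B\,I(S_b;W)}{sDL}+\delta+o(1).\tag{13}$$

Finally, since $S_b$ and $U_b$ are independent, (9) implies
$$I(S_b;W)=h_b(\sigma)-h_{b-1}(\sigma)\le h_b(\tau)-h_{b-1}(\tau)+d.$$
Substituting this into (13) and (11) completes the proof, since $\delta$ is arbitrary. ∎

*Proof of Proposition 1.* Put $\Delta_b(u)=-h_b(\omega^{-u})/(DL)$ and $\nu=\lambda B/s$. Since $h_b(1)\ge h(Z)\ge0$, (9) gives $\Delta_b(u)\le u$ for $u\ge0$. For $u\ge u_0=(\log L)/L$, Lemma 5 states that
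$$\Delta_b'\le\nu(\Delta_{b-1}-\Delta_b)+o(1).$$

Let $N_z$ be a Poisson variable with mean $z$, and set $f_b(u)=\nu^{-1}\mathbb E(N_{\nu u}-b)_+$. Then $f_0(u)=u$ and $f_b'=\nu(f_{b-1}-f_b)$. The differences $e_b=\Delta_b-f_b$ therefore satisfy
$$e_0\le0,\qquad e_b(u_0)\le u_0,\qquad e_b'+\nu e_b\le\nu e_{b-1}+o(1).$$
Multiplying by $e^{\nu u}$ and integrating shows, by induction on $b$, that $e_b\le o(1)$ on $[u_0,s/\lambda]$. At $u=s/\lambda$ we have $\nu u=B$, and thus
$$-\frac{h(Y_\rho)}{DL}\le\frac{\mathbb E(N_B-B)_+}\nu+o(1)\le\frac s{\lambda\sqrt B}+o(1).$$

The left side does not depend on $B$, so $h(Y_\rho)\ge-o(DL)$. Since $\mathbb E\|Y_\rho\|^2=O(D)$, it follows that $\mathcal H(Y_\rho)=o(DL)$. By (9), the same holds for $Y_{\rho/\sqrt2}$. Applying Lemma 2 to this vector, with smoothing parameter $\rho/\sqrt2$, proves the second assertion. ∎

### B. Worst-case upper bound

We first prove Theorem 1 with exponent $s$, for a general sampler. Each batch of atoms will be used twice: once to reduce the error, and once to randomize the residual at the next scale. This reuse is reminiscent of bits-back coding [14].

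**Lemma 6 (Refinement).** Fix $s\in(0,1)$. For a $(D,\omega)$-sampler, every $x$ is within distance $\omega^{-s+o(1)}\|x\|$ of a combination of at most $sD$ atoms.

*Proof.* Normalize $\|x\|=\sqrt D$ and fix an integer $N$. We use Proposition 1 with $\lambda=1$ and with $s_0=s/(N+2)$ in place of $s$. Thus $m=\lceil s_0D\rceil$ and $\rho=\omega^{-s_0}$. Let $V_S$ be the span of $S$, and define
$$k_j(S)=\min\big\{k:\operatorname{dist}(x,\Sigma_k+V_S)\le4\rho^j\sqrt D\big\}.$$
Clearly, $k_0(S)=0$. We claim that
$$\mathbb Ek_{j+1}(S)\le\mathbb Ek_j(S)+m+o(D).\tag{14}$$

Choose $a(S)$ such that $\|a(S)\|\le4\sqrt D$ and $x+\rho^ja(S)\in\Sigma_{k_j(S)}+V_S$. The function
$$K(y)=\min\big\{k:\operatorname{dist}(x+\rho^jy,\Sigma_k)\le2\rho^{j+1}\sqrt D\big\}$$
is admissible. On the event $\|Z\|\le2\sqrt D$, whose probability is at least $1-e^{-d/2}$,
$$K\Big(a(S)+\sum_tc_t\psi_t+\rho Z\Big)\le k_j(S)+m,\qquad
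k_{j+1}(S)\le K\Big(\sum_tc_t\psi_t+\rho Z\Big).$$
By Proposition 1, both values of $K$ have expectation $\mathbb EK(Z)+o(D)$. Since $K$ and $k_{j+1}$ take values in $[0,d]$, this proves (14).

Consequently, some $S$ has $k_N(S)\le Nm+o(D)$. Including the atoms of $S$, we obtain relative error at most $4\omega^{-sN/(N+2)}$ with $(N+1)m+o(D)\le sD$ atoms. As $N$ is arbitrary, the lemma follows. ∎

*Proof of Theorem 1.* By (4), it suffices to consider a unit-norm $(d,\omega)$-sampler. Let $V$ be a subspace spanned by atoms, with codimension $d'\ge(1-s)d$, and let $\Pi$ be the orthogonal projection onto $V^\perp$.

Set $w=\max\{\|\Pi\psi\|,1/L\}$. Consider the vector $\Pi\psi/w$, after reweighting the law of $\psi$ by $w^2/\mathbb Ew^2$. Its second moment matrix is $\Pi/D$, where
$$D=d\,\mathbb Ew^2\in[d',\,d'+d/L^2].$$
By (3), the fourth moment of the inner product of two independent copies is at most $L^4(d/D)^2/(\omega d)$. It is thus a $(D,(1-s)\omega/L^4)$-sampler in $V^\perp$.

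Fix $N$, and define $t$ by $(1-t)^N=1-s$. Apply Lemma 6 to $\Pi x$, with a sparsity factor arbitrarily close to $t$ from below. It shows that adding at most $td'$ atoms to $V$ multiplies $\operatorname{dist}(x,V)$ by at most $\omega^{-t+o(1)}$.

Starting from $V=\{0\}$ and repeating this $N$ times, we reach
$$\dim V\le sd,\qquad\operatorname{dist}(x,V)\le\omega^{-Nt+o(1)}\|x\|.$$
The subspace $V$ has a basis of atoms, and $Nt\to\log\frac1{1-s}$ as $N\to\infty$. ∎

### C. Average-case upper bound

*Proof of Theorem 2.* We work with the sampler (4), and now let $\omega$ denote its parameter. Choose $s_1<s_2<s$ such that $\frac{s_1}{1-s_1}>\frac s{1-s}-\frac\eta4$. Put
$$\rho=\omega^{-s_1/(1-s_1)},\qquad K(y)=\min\big\{k:\operatorname{dist}(y,\Sigma_k)\le2\rho\sqrt d\big\}.$$

By Lemma 3, Proposition 1 applies with sparsity $s_1$, $\lambda=1-s_1$ and $a=0$. Since $K(Y_\rho)\le\lceil s_1d\rceil$ whenever $\|Z\|\le2\sqrt d$, we get
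$$\mathbb EK(Z)\le s_1d+o(d).$$

Let $\mathcal A=\{y:P_\rho K(y)>s_2d\}$. If $\gamma(\mathcal A)>0$, then a standard Gaussian vector conditioned on $\mathcal A$ has divergence $\log(1/\gamma(\mathcal A))$. Lemma 2 gives
$$s_2d\le s_1d+\frac4L\log\frac1{\gamma(\mathcal A)}+o(d).$$
Thus $\gamma(\mathcal A)\le\omega^{-(s_2-s_1)d/5}$ for large $\omega$.

If $y\notin\mathcal A$, then some $z$ with $\|z\|\le2\sqrt d$ satisfies $K(y+\rho z)\le s_2d/(1-e^{-d/2})\le sd$. Hence $y$ is within $4\rho\sqrt d$ of a combination of at most $sd$ atoms.

It remains to undo the whitening. The error depends only on the direction of $x$, so we may take $x$ to be standard Gaussian. The density of $y=G^{-1/2}x/\kappa$ is at most $\kappa^{2d}\gamma$. Also, $\mathbb P(\|x\|\le t\sqrt d)\le(t\sqrt e)^d$ for $t\le1$. Therefore, except with probability at most
$$\kappa^{2d}\omega^{-(s_2-s_1)d/5}+\big(\sqrt e\,\omega^{-\eta/4}\big)^d,$$
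we have $\epsilon(x,\Phi)\le4\kappa^2\rho\,\omega^{\eta/4}$. For large $\omega$, this is the required bound. ∎

### D. Completion by a bounded number of atoms

We use a random translation argument of the kind familiar from covering codes [15]. The factor $\log\omega$ in the tail exponent of Theorem 2 is what keeps the number of translations bounded.

*Proof of Theorem 3.* We may assume that $\eta<s/(1-s)$. Let $\varepsilon=\omega^{-s/(1-s)+\eta/2}$. By Theorem 2, there are $s'<s$ and $c'>0$ such that the set $\mathcal B$ of signals whose error at sparsity factor $s'$ exceeds $\varepsilon$ has $\gamma(\mathcal B)\le\omega^{-c'd}$.

Take $n_0=\lceil2/(c'(1-s))\rceil$. Realize the new atoms as the directions of independent standard Gaussian vectors $g_1,\dots,g_{n_0}$. If $\|x\|=\sqrt d$, then Cauchy–Schwarz applied to the Gaussian likelihood ratio gives
$$\mathbb P(x+g_i\in\mathcal B)\le\big(e^{\|x\|^2}\gamma(\mathcal B)\big)^{1/2}\le(e\,\omega^{-c'})^{d/2}.$$

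The sphere of radius $\sqrt d$ has an $\varepsilon\sqrt d$-net of size at most $(3/\varepsilon)^d$. By the union bound, except with probability at most
$$\big(3e^{n_0/2}/\omega\big)^d+n_0e^{-d/2}\le e^{-d/4},$$
all $g_i$ have norm at most $2\sqrt d$, and every net point $x$ has an index $i$ with $x+g_i\notin\mathcal B$.

Writing $x=(x+g_i)-g_i$ then approximates $x$ within $3\varepsilon\sqrt d$, using at most $s'd+1\le sd$ atoms. Hence every signal has relative error at most $4\varepsilon\le\omega^{-s/(1-s)+\eta}$. ∎

## IV. Conclusion

At fixed sparsity and large overcompleteness, the exponent found in [1] is shared by all well-conditioned incoherent dictionaries. It describes their typical error, and is approached by their worst-case error after a bounded extension. Without any extension, these dictionaries are universal with exponent at least $\log\frac1{1-s}$.

We have not determined whether the additional atoms in Theorem 3 are necessary. Our results concern exponents only, the threshold $\omega_0$ has not been estimated, and the proofs do not provide an efficient sparse coding algorithm.

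## Appendix A: Proof of Lemma 1

The first bound is an Efron–Stein inequality for tight frames; see [16] for inequalities of this kind. Let $u$ be the direction of a nonzero atom and put $Q=I_d-uu^T$. The Hermite coefficients of $\mathbb E[K(y+\sigma Z)\mid QZ]$ are $Q^{\otimes r}T_r$. By admissibility,
$$\frac14\ge\mathbb E\operatorname{Var}\big(K(y+\sigma Z)\mid QZ\big)=\sum_{r\ge1}\frac{\|T_r\|^2-\|Q^{\otimes r}T_r\|^2}{r!}\ge\sum_{r\ge1}\frac{\|T_r(u,\cdot,\dots,\cdot)\|^2}{r!}.$$
The last step uses $Q^{\otimes r}\preceq Q\otimes I_d\otimes\dots\otimes I_d$. The bound remains true with the atom in place of $u$. Averaging over $\psi$ gives the first assertion.

For the second assertion, the average of $P_\sigma K(y\pm\sqrt L\,\sigma\psi)$ over the sign and over $\psi$ differs from $P_\sigma K(y)$ by at most one. By (5), (3) and Cauchy–Schwarz,
$$\frac L{2D}|\operatorname{tr}T_2|\le1+\sum_{r\ge4}\frac{L^{r/2}\|T_r\|}{r!\sqrt{\omega D}}\le1+\frac{e^{L/2}\sqrt D/2}{\sqrt{\omega D}}=\frac32.$$
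The claim follows from (6). ∎

## Appendix B: Proof of Lemma 2

Let $F=P_\rho K$, and let $q$ be the probability density proportional to $e^{-LF/4}\gamma$. By the Gibbs variational principle,
$$\mathbb E_qF\le\mathbb EF(Y)+4\mathcal H(Y)/L.$$
We will show that $\mathbb E_qF=\mathbb EK(Z)+o(D)$. Applying the resulting inequality to both $K$ and $-K$ then proves the lemma.

Since $q\le e^{Ld/4}\gamma$, Jensen's inequality gives $\exp(\mathbb E_q\|y\|^2/4)\le e^{Ld/4}2^{d/2}$. Thus $\mathbb E_q\|y\|^2=O(LD)$.

Let $\tau\le L^{-3}$, draw $y\sim q$ and $\psi$ independently, and put $g(t)=P_\tau K(y+t\tau\psi)$. The oscillation of $g$ is at most one. Taylor's formula for $g(L)+g(-L)-2g(0)$ therefore gives
$$|g''(0)|\le\frac2{L^2}+\frac L6\int_{-L}^L|g^{(4)}(t)|\,dt.\tag{15}$$
We also have $|g''(0)|\le1$. This follows by conditioning on the component of $Z$ orthogonal to $\psi$ in the identity
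$$g''(0)=\mathbb E_Z\big[K(y+\tau Z)(\langle Z,\psi\rangle^2-\|\psi\|^2)\big].$$

The event $\mathcal G=\{|\langle y,\psi\rangle|\le L^2\}$ fails with probability at most $\mathbb E_q\|y\|^2/(DL^4)=O(L^{-3})$. On $\mathcal G$, admissibility of $F$ gives
$$q(y)\le e^2\omega^{1/4}q(y+t\tau\psi)\qquad\text{for }|t|\le L.$$
Substitute $y'=y+t\tau\psi$, and use (3) and Lemma 1. We obtain
$$\mathbb E\big[1_{\mathcal G}|g^{(4)}(t)|\big]\le e^2\omega^{1/4}\int q(y')\,\mathbb E_\psi\big|\langle\tau^4\nabla^4P_\tau K(y'),\psi^{\otimes4}\rangle\big|\,dy'\le e^2\sqrt6\,\omega^{-1/4}.$$
Together with (15), this shows that $\mathbb E|g''(0)|=O(L^{-2})$. By (6), we get $|\tau\partial_\tau\mathbb E_qP_\tau K|=O(D/L^2)$. Integrating over $\rho\le\tau\le L^{-3}$ yields
$$\mathbb E_qF=\mathbb E_qP_{L^{-3}}K+O(D/L).$$

Lemma 1 completes the comparison. Raising the smoothing parameter from $L^{-3}$ to $L$ changes the value by $O(D\log L/L)$. Since $\|\nabla P_LK\|\le\sqrt D/(2L)$, replacing $y\sim q$ by $0$ then changes it by $O(D/\sqrt L)$. Lowering the smoothing parameter from $L$ to $1$ changes it by $O(D\log L/L)$, and leaves $P_1K(0)=\mathbb EK(Z)$. ∎

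## Appendix C: Proof of Lemma 3

We follow the leave-one-out method for sample covariance matrices [17]. Fix $\beta>0$, and set
$$R=\Big(I_d+\beta\sum_t\psi_t\psi_t^T\Big)^{-1},\qquad\bar R=\mathbb ER,\qquad\ell=\psi^T\bar R\psi.$$

Let $R_-$ be the same inverse with $\psi_1$ omitted. The Sherman–Morrison formula gives $0\le\psi^T(R_--R)\psi\le\beta\langle\psi,R_-\psi_1\rangle^2$. By the Efron–Stein inequality and (3),
$$\mathbb E(\psi^TR\psi-\ell)^2\le\frac{m\beta^2}{\omega d}=o(1).\tag{16}$$

Let $R_+$ be the inverse with $\psi$ included as an additional atom. Taking expectations in $I_d=R_+R_+^{-1}$, and using symmetry,
$$I_d=\mathbb ER_++\beta(m+1)\,\mathbb E\frac{R\psi\psi^T}{1+\beta\psi^TR\psi}.$$
Replace $R_+$ by $R$, $m+1$ by $sd$, and $\psi^TR\psi$ by $\ell$. By (16), the total error has nuclear norm $o(d)$. Up to this error, $I_d=\bar RA$, where
$$A=d\,\mathbb E\frac{\psi\psi^T}f\succeq I_d,\qquad f=\frac{\ell+1/\beta}{\ell+1/\beta+s}.$$
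Hence $\bar R=A^{-1}+\mathcal E$, with $\mathcal E$ symmetric and of nuclear norm $o(d)$.

Taking a Schur complement in
$$d\,\mathbb E\left[\begin{pmatrix}f&1\\1&1/f\end{pmatrix}\otimes\psi\psi^T\right]\succeq0$$
shows that $A^{-1}\preceq d\,\mathbb E[f\psi\psi^T]$.

Put $g=(\ell-1+s)_+$. The concave function $z/(z+s)$ has value $1-s$ and slope $s$ at $z=1-s$, so $f\le1-s+s/\beta+sg$. Therefore,
$$\bar R\preceq(1-s+s/\beta)I_d+sd\,\mathbb E[g\psi\psi^T]+\mathcal E.$$
Evaluating at a random unit-norm atom gives $\mathbb Eg\le s/\beta+s\,\mathbb Eg+o(1)$. For large $\omega$ we have $R_{1/L}\preceq R$, so by (16),
$$\mathbb E\big(\psi^TR_{1/L}\psi-(1-s)\big)_+\le\frac s{\beta(1-s)}+o(1).$$
Since $\beta$ is arbitrary, (7) follows. ∎

## Appendix D: Proof of Lemma 4

We may work in the finite-dimensional span of the vectors $\chi(u)$. Replacing $\theta$ by $0$ when $\|\theta\|^2>LD$ changes each probability in the statement by at most $1/L$. We thus assume that $\|\theta\|^2\le LD$.

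We first approximate $\Gamma$, outside a very small set of atoms, by a function from a simple fixed class. To this end, we use the objective of support vector regression [18]. Put $p=L^2/\omega$, and let $\bar\theta=\bar\theta(W)$ be the unique minimizer of
$$\vartheta\mapsto\frac{\|\vartheta\|^2}{2D}+\frac1p\,\mathbb E_\psi\big(|\langle\theta-\vartheta,\chi(\psi)\rangle|-\delta\big)_+.$$
Write $\bar\Gamma(u)=\langle\bar\theta,\chi(u)\rangle$ and $E_W=\{u:|\Gamma(u)-\bar\Gamma(u)|>2\delta\}$. The objective is at most $L/2$ at $\vartheta=\theta$, so
$$\mathbb P(\psi\in E_W\mid W)\le\frac{L^3}{2\delta\omega}.\tag{17}$$

The optimality condition gives $\bar\theta=D\,\mathbb E_\psi[w(\psi)\chi(\psi)]$, for a function $w$ with $|w|\le1/p$ and $w\cdot(\Gamma-\bar\Gamma)\ge\delta|w|$. Consequently,
$$\delta\,\mathbb E_\psi|w|\le\frac{\langle\bar\theta,\theta-\bar\theta\rangle}D\le\frac L4,\qquad
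\mathbb E_\psi w^2\le\frac\omega{4\delta L}.$$
Thus $\bar\Gamma$ always belongs to the deterministic class
$$\mathcal F=\Big\{u\mapsto D\,\mathbb E_\psi\big[w(\psi)\langle\chi(\psi),\chi(u)\rangle\big]:\ \mathbb Ew^2\le\frac\omega{4\delta L}\Big\}.$$
By Cauchy–Schwarz and the assumption on $\chi$,
$$\mathbb E\sup_{f\in\mathcal F}\frac1{m'}\sum_t\xi_tf(\psi_t)\le\frac D{m'}\sqrt{\frac\omega{4\delta L}}\sqrt{\frac{m'C^2}{\omega D}}=O(L^{-1/2}).$$

Let $\zeta$ equal $0$ up to $3\delta$, equal $1$ from $4\delta$ on, and be linear in between. Applying (8) to $-\delta\zeta$ gives
$$\frac1{m'}\sum_t\mathbb E\zeta(\bar\Gamma(\psi_t))\ge\mathbb E\zeta(\bar\Gamma(\psi))-o(1).$$
On the atoms we have
$$1_{\{\Gamma>6\delta\}}-1_{E_W}\le\zeta(\bar\Gamma)\le1_{\{\Gamma>\delta\}}+1_{E_W}.$$
Using (17), we conclude that
$$\frac1{m'}\sum_t\mathbb P(\psi_t\in E_W)\ge\mathbb P\big(\Gamma(\psi)>6\delta\big)-\frac1{m'}\sum_t\mathbb P\big(\Gamma(\psi_t)>\delta\big)-o(1).\tag{18}$$

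Finally, independence of the atoms gives $I(S';W)\ge\sum_tI(\psi_t;W)$. Data processing for the event $\{\psi_t\in E_W\}$, together with (17), gives
$$I(\psi_t;W)\ge\mathbb P(\psi_t\in E_W)\log\frac{2\delta\omega}{L^3}-\log2.$$
Since $\log(2\delta\omega/L^3)=(1-o(1))L$, summing over $t$ and using (18) completes the proof. ∎

## References

[1] R. Mulayoff and T. Michaeli, "On the minimal overcompleteness allowing universal sparse representation," *IEEE Trans. Inf. Theory*, 2019. arXiv:1804.04897.

[2] A. S. Bandeira, E. Dobriban, D. G. Mixon, and W. F. Sawin, "Certifying the restricted isometry property is hard," arXiv:1204.1580.

[3] A. K. Fletcher, S. Rangan, V. K. Goyal, and K. Ramchandran, "Denoising by sparse approximation: Error bounds based on rate-distortion theory," *EURASIP J. Appl. Signal Process.*, 2006.

[4] M. Akçakaya and V. Tarokh, "A frame construction and a universal distortion bound for sparse representations," *IEEE Trans. Signal Process.*, vol. 56, no. 6, 2008.

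[5] H. Jeong and Y.-H. Kim, "Sparse linear representation," arXiv:0905.1990.

[6] R. Venkataramanan and S. Tatikonda, "The rate-distortion function and excess-distortion exponent of sparse regression codes with optimal encoding," arXiv:1401.5272.

[7] Y. Nakanishi-Ohno, T. Obuchi, M. Okada, and Y. Kabashima, "Sparse approximation based on a random overcomplete basis," *J. Stat. Mech.*, 2016.

[8] R. Dudeja, S. Sen, and Y. M. Lu, "Spectral universality in regularized linear regression with nearly deterministic sensing matrices," *IEEE Trans. Inf. Theory*, 2024.

[9] "A projection criterion for Gaussian phase transitions in basis pursuit," arXiv:2612.44452.

[10] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[11] G. Reeves and H. D. Pfister, "The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact," *IEEE Trans. Inf. Theory*, 2019.

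[12] M. Hochman, "On self-similar sets with overlaps and inverse theorems for entropy," *Ann. of Math.*, 2014.

[13] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[14] G. E. Hinton and D. van Camp, "Keeping the neural networks simple by minimizing the description length of the weights," *Proc. COLT*, 1993.

[15] G. Cohen, I. Honkala, S. Litsyn, and A. Lobstein, *Covering Codes*. North-Holland, 1997.

[16] F. Barthe, D. Cordero-Erausquin, M. Ledoux, and B. Maurey, "Correlation and Brascamp–Lieb inequalities for Markov semigroups," *Int. Math. Res. Not.*, 2011.

[17] Z. Bai and W. Zhou, "Large sample covariance matrices without independence structures in columns," *Statist. Sinica*, 2008.

[18] V. N. Vapnik, *The Nature of Statistical Learning Theory*. Springer, 1995.
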